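# What a Control Question Buys: Selecting Crowd Workers with a Sequential Exam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd workers are often screened with control questions before they are hired. Li and Liu proposed to hire the set $S$ of at most $K$ out of $M$ workers that maximizes an estimate of $F(S)=|S|^{-1/2}\sum_{i\in S}(2w_i-1)^2$, where $w_i$ is the reliability of worker $i$. Their score comes from an upper bound on the error rate. We show that it also governs the lower bound.

We consider binary labels, independent one-coin workers, items aggregated one at a time, and a budget of control answers that may be allocated sequentially. For every pool with reliabilities bounded away from 0 and 1, we determine the best error exponent up to constants, in the worst case over reordering the workers and replacing any $w_i$ by $1-w_i$. With $n\le1$ control answers per worker on average and no hiring limit, it is of order $n\max_S F(S)^2$.

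Our algorithm needs no knowledge of the pool. With one control answer per worker on average, it reaches Li and Liu's bound for the best set of at most $K$ workers, up to constants in front of and inside the exponential. An exam of equal length for everyone needs order $\sqrt K\ln M$ questions per worker for this, when $K\to\infty$ and $K\le M^\gamma$ for a fixed $\gamma<4/5$.

## 1 Introduction

Crowdsourcing replaces one expert by many inexpensive workers whose answers are combined by a vote. Some workers are careful, some guess, and some are systematically wrong. A requester therefore tests them on *control questions*, whose answers are known, and uses the results to decide whom to hire and how to weight each vote. Answers to control questions must be paid for, although they label no new item.

Li and Liu (2015) turned the hiring decision into a combinatorial problem. For binary labels, they showed that a linearly weighted vote of a fixed set $S$ errs with probability at most $\exp(-F(S)^2/2)$. They then gave an algorithm that maximizes an unbiased estimate of $F(S)$ subject to $|S|\le K$. Their error bound does not cover the set chosen from the data. It also leaves open whether $F$ describes the selection problem itself or only one way of bounding the error.

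This raises two questions. How many control answers does it take to reach the bound of the best set? And is there a better score than $F$?

In this work, we answer both up to constants, for binary labels and for rules that aggregate each item separately. We allow a *sequential* exam, in which the next worker to be tested depends on the answers so far. We prove a lower bound, expressed through $F$, for every pool with reliabilities bounded away from 0 and 1. It applies even if the requester knows the list of values $|2w_i-1|$, provided she does not know their owners or their signs. We match it with an algorithm that knows only the budgets and the number of workers. No logarithmic factor is lost.

This shows how far Li and Liu's method can be improved. For growing $K\le M^\gamma$ with $\gamma<4/5$, their algorithm reaches the exponent of the best set, up to a constant factor, with order $\sqrt K\ln M$ questions per worker. No exam of equal length for everyone does so on all pools with a smaller order. A sequential exam does so with one question per worker on average.

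**Related work.** Berend and Kontorovich (2015) proved the bound $\exp(-F(S)^2/2)$ for a fixed committee, and Gao et al. (2016) found the exact error exponent of a given crowd when reliabilities can be learned accurately. Zhou et al. (2014) and Chen et al. (2017) allocate control questions sequentially to find $K$ workers whose average reliability is within $\epsilon$ of the best. That task costs order $M/\epsilon^2$ answers in the worst case, and $\epsilon$ must be of order $K^{-1/4}$ to be useful on the pools of Section 4. Accurate labels turn out to be much cheaper than a nearly best team. Lizotte et al. (2003) posed the related problem of learning a naive Bayes classifier on a budget.

The closest results concern finding a biased coin among many (Malloy et al., 2012; Chandrasekaran and Karp, 2014; Jamieson et al., 2016), estimating the fraction of such coins (Lee and Valiant, 2021), and finding one useful feature (Graf et al., 2025). They suggest the right rate for a pool with two known types of workers. We treat arbitrary unknown pools, and our lower bound also covers procedures that combine weak evidence about many workers without identifying any.

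Our elimination step is a Euclidean-norm version of median elimination (Even-Dar et al., 2006; Zhou et al., 2014). Running such a step on a random subsample appears in Zhao et al. (2023). The lower bound of Section 4 adapts the rare and weak features construction (Ingster et al., 2009; Jin, 2009) to a hiring limit.

**Outline.** Section 2 states the model. Section 3 gives the lower bound and the matching algorithm. Section 4 treats exams of fixed length. Section 5 discusses the assumptions, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Background and problem setting

The pool is $\Omega=\{1,\dots,M\}$, and labels lie in $\{-1,+1\}$. Worker $i$ answers each question correctly with probability $w_i$, independently of all other answers. This is the *one-coin* model. We write $\theta_i=2w_i-1$ and identify the pool with $\theta\in[-1,1]^M$. Coding a correct answer as $+1$ and a wrong one as $-1$ gives a variable with mean $\theta_i$.

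A *procedure* with control budget $B\ge1$ and hiring budget $1\le K\le M$ may be randomized. It has three stages.

1. It repeatedly chooses a worker, based on the past, and gives that worker a fresh control question. It collects at most $B$ answers in total.
2. It hires a set $\hat S$ of at most $K$ workers.
3. An item with a uniformly random label $y$ arrives. The procedure computes $\hat y$ from the exam transcript and the hired workers' answers $Z_i$ on this item.

We write $\operatorname{err}(\theta)=\mathbb P(\hat y\ne y)$. This is also the expected error rate on any number of items labeled separately. We write $n=B/M$, which may be smaller than 1. An exam has *fixed length* if every worker answers exactly $n$ control questions.

For nonempty $S\subseteq\Omega$, let
$$
Q(S)=\sum_{i\in S}\theta_i^2,\qquad F(S)=\frac{Q(S)}{\sqrt{|S|}},\qquad F_K=\max_{|S|\le K}F(S).
$$
For a vector $v$ and a level $x>0$, we use the notation
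$$
\|v\|_S^2=\sum_{i\in S}v_i^2,\qquad \|v\|_{S,x}^2=\sum_{i\in S}\min\{|v_i|,x\}^2 .
$$

Li and Liu use a fixed-length exam with $n\ge2$. Let $X_i$ be the average coded answer of worker $i$. Their algorithm hires a set of size at most $K$ that maximizes
$$
\hat F(S)=\frac n{n-1}\cdot\frac{\|X\|_S^2-|S|/n}{\sqrt{|S|}}. \tag{1}
$$
It then aggregates by the linearly weighted majority vote (*WMV-linear*),
$$
\hat y=\operatorname{sign}\sum_{i\in\hat S}X_iZ_i. \tag{2}
$$

## 3 Worker selection by a sequential exam

The best error exponent is described by
$$
\mathcal E=\max_{\emptyset\ne S\subseteq\Omega}\ \min\Big\{Q(S),\ \ nF(S)^2,\ \ \frac{K}{|S|}Q(S)\Big\}. \tag{3}
$$
The three terms are the limits set by the pool, the exam and the hiring budget. A *rearrangement* of $\theta$ is a pool obtained by permuting its coordinates and changing any of their signs. Rearrangements preserve $F_K$ and $\mathcal E$.

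**Theorem 1.** *For every $\bar\theta<1$ there is a constant $C$ with the following property. Let $\theta$ be any pool with $\max_i|\theta_i|\le\bar\theta$. For every procedure with budgets $B$ and $K$, some rearrangement $\theta'$ of $\theta$ satisfies*
$$
\operatorname{err}(\theta')\ge\tfrac18\exp(-C\mathcal E).
$$

**Remark.** (i) The procedure may be designed for the list of magnitudes $|\theta_i|$, and its aggregation rule need not be a weighted vote.

(ii) For intuition about the middle term of (3), hide $k$ workers with $|\theta_i|=a$ among random guessers, and suppose $na^2\le1$. Recognizing such a worker takes about $1/a^2$ questions, so the budget covers a fraction $na^2$ of the pool. This yields $na^2k$ useful workers, each adding about $a^2$ to the exponent. The total is $nka^4=nF(S)^2$.

The remark suggests giving long exams to a random part of the pool. We do so with the following routine.

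> **Halve$(U,t)$.** Set $U_0=U$. In round $r=0,1,\dots$, give each worker in $U_r$ exactly $t(r+1)^4$ fresh control questions, and let $X^r_i$ be the average coded answer in this round. Stop if $|U_r|=1$. Otherwise let $U_{r+1}$ consist of the $\lceil|U_r|/2\rceil$ workers with the largest $|X_i^r|$.

Write $u_r=|U_r|$. The next lemma says that each round retains nearly as much signal as any subset of the same size.

**Lemma 2.** *Let $U$ be nonempty, let $t\ge1$ be an integer, and let $z\ge0$. Halve$(U,t)$ uses at most $600|U|t$ answers. Put $\Delta_s=\sqrt{(u_s+z)/t}$. With probability at least $1-e^{-z}$, for all rounds $s$ and all $x>0$,*
$$
\|X^s-\theta\|_{U_s}\le3\Delta_s,\qquad
\|\theta\|_{U_s,x}\ge\max_{T\subseteq U,\ |T|=u_s}\|\theta\|_{T,x}-18\Delta_s. \tag{4}
$$

The difficulty is that the most useful magnitude $x$ is unknown. Dividing the budget equally among dyadic values of $x$ would lose a logarithmic factor. Instead, we run a pilot at scale $x$ on only a fraction $x$ of the budget. These fractions are summable. The small pilots are still reliable, because weak workers can matter only if there are many of them.

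> **Algorithm 1: Sequential worker selection**
>
> **Input:** $\Omega$, $B$, $K$. Set $A=2^{16}$, $b=2^{-29}B$ and $\nu=b/M$. All samples are uniform without replacement and are drawn afresh from $\Omega$.
>
> 1. *Full run.* If $\nu\ge1$, run Halve$(\Omega,\lceil A\nu\rceil)$.
> 2. *Pilots.* For each $x\in\{1,\frac12,\frac14,\dots\}$ with $\nu x^2\le1\le bx^3$, sample a set $U$ of $\lceil bx^3\rceil$ workers and run Halve$(U,A/x^2)$. Round $s$ *passes* if $\|X^s\|_{U_s,x}\ge\frac78x\sqrt{u_s}$. Let $k_x$ be the largest $u_s$ among passing rounds, or 0 if none passes. Set $V_x=\min\{k_xx,\,Kx^2\}$.
> 3. *Main run.* If any pilot was run, let $\hat x$ maximize $V_x$. Sample a set $U$ of $\lceil b\hat x^2\rceil$ workers and run Halve$(U,A/\hat x^2)$.
> 4. *Selection.* Each round of Steps 1 and 3 with $u_s\le K$ is a *candidate*. Its score is $\|X^s\|_{U_s}-3\sqrt{u_s/t}$, where $t$ is the parameter of its run.
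>
> **Output:** Hire the set $U_s$ of the highest-scoring candidate, and use (2) with weights $X^s$. If there is no candidate, guess.

**Theorem 3.** *Algorithm 1 always respects the budgets $B$ and $K$. There is an absolute constant $c>0$ such that, for every $\theta\in[-1,1]^M$,*
$$
\operatorname{err}(\theta)\le10\exp(-c\,\mathcal E).
$$

If $n\le1$ and $|S|\le K$, the middle term of (3) is the smallest, because $Q(S)\le|S|$. Hence $nF_K^2\le\mathcal E\le nF_M^2$ whenever $n\le1$. This gives the following consequence.

**Corollary 4.** *(a) With $B=M$, Algorithm 1 satisfies $\operatorname{err}(\theta)\le10\exp(-cF_K^2)$ for every pool and every $K$.*

*(b) Suppose that $B\le M$, that $\max_i|\theta_i|\le\bar\theta<1$, and that $F_K=F_M$, as holds when $K=M$. The smallest achievable worst-case error over the rearrangements of $\theta$ lies between*
$$
\tfrac18\exp(-CnF_K^2)\qquad\text{and}\qquad10\exp(-cnF_K^2),
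$$
*where $C$ depends only on $\bar\theta$.*

**Remark.** In the setting of (b), each control answer buys order $F_K^2/M$ of error exponent. The optimal value of Li and Liu's combinatorial problem is therefore, up to constants, a property of the selection problem itself.

## 4 Comparison with fixed-length exams

We now ask what the guarantee of Corollary 4(a) costs in Li and Liu's own protocol.

**Theorem 5.** *(a) There are absolute constants $C,c>0$ such that, if $n\ge\max\{2,\sqrt K\ln(eM)\}$, Li and Liu's algorithm (1)–(2) satisfies $\operatorname{err}(\theta)\le C\exp(-cF_K^2)$ for every pool.*

*(b) Fix $f>0$ and $\gamma<4/5$. Let $M,K\to\infty$ with $K\le M^\gamma$ and $n=o(\sqrt K\ln M)$. For every sequence of procedures with fixed-length exams, there are pools with $F_K\ge f$ and $\operatorname{err}(\theta)\ge\frac12-o(1)$.*

**Remark.** (i) In the range of (b), no change to Li and Liu's score, weights or search can reduce the order of the exam length in (a).

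(ii) Take $K=\lfloor M^{3/4}\rfloor$ and a large constant $f$. With about $M^{3/8}$ questions per worker, every fixed-length procedure is asymptotically no better than guessing on some pool with $F_K\ge f$. With one question per worker on average, Algorithm 1 has error at most $10e^{-cf^2}$ on all such pools.

## 5 Discussion

*Could a simple sum replace the maximum over sets?* By Cauchy–Schwarz, $F_M^2\le\sum_i\theta_i^4$, with equality when all nonzero magnitudes agree. One might expect this sum to be the true rate. It is not. If $|\theta_i|=i^{-1/4}/2$, then $F_M^2\le1/4$, while $\sum_i\theta_i^4\ge(\ln M)/16$. By Theorem 1, the worst-case error with $B=M$ stays bounded away from zero.

*Why does the lower bound change signs?* Li and Liu's score treats a reliably wrong worker as useful, and the exam must discover which way each worker leans. Some such assumption is necessary. If all workers are known to have the same positive $\theta_i$, majority voting needs no exam. The restriction $\bar\theta<1$ is also needed, since a nearly perfect worker can be worth much more than $\theta_i^2$.

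*What about EM, which pools information across items?* Suppose the hired workers answer $N$ items with independent labels. Revealing the labels of all items but one turns their answers into control answers. Theorem 1 therefore holds for such methods with $B+K(N-1)$ in place of $B$. We do not claim that this extension is tight for large $N$.

*Is Algorithm 1 practical?* Not with the stated constants, which were chosen to keep the proof short. Also, its budget controls the average exam length, and a few workers receive long exams.

## 6 Conclusion

For binary one-coin workers with reliabilities bounded away from 0 and 1, and with items aggregated separately, we determined up to constants the best error exponent over the rearrangements of every pool. Li and Liu's score measures what control answers can buy. In the range of Theorem 5, their algorithm is order-optimal among fixed-length exams, while a sequential exam reduces the average length from order $\sqrt K\ln M$ to one. Sharp constants and general confusion matrices remain open.

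---

# Supplementary Material

## Standard inequalities

The *margin* of weights $X$ on a set $S$ is $\mu=\sum_{i\in S}X_i\theta_i/\|X\|_S$, or 0 if $\|X\|_S=0$. By Cauchy–Schwarz,
$$
\mu\ge\|X\|_S-\|X-\theta\|_S. \tag{5}
$$
Given the exam, a vote with margin $\mu>0$ errs with probability at most $e^{-\mu^2/2}$, by Hoeffding's inequality.

Let each $X_i$ average $t$ fresh coded answers. Hoeffding's lemma gives $\mathbb E e^{g\sqrt t(X_i-\theta_i)}\le e^{g^2/2}$ for all real $g$. Averaging over $g\sim N(0,\frac12)$ gives $\mathbb Ee^{t(X_i-\theta_i)^2/4}\le\sqrt2$. By Markov's inequality, for any fixed set $T$ and $\lambda\ge0$,
$$
\mathbb P\big(t\|X-\theta\|_T^2>4(|T|+\lambda)\big)\le e^{-\lambda}. \tag{6}
$$

Let $Y$ count the members of a fixed set in a uniform sample without replacement. The expectation of a convex function of $Y$ is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{\pm Y}\le\exp((e^{\pm1}-1)\mathbb EY)$, and
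$$
\mathbb P(Y>2\mathbb EY+\lambda)\le e^{-\lambda},\qquad
\mathbb P(Y<\tfrac12\mathbb EY-\lambda)\le e^{-\lambda}. \tag{7}
$$

Finally, every test between two equally likely distributions $P_+$ and $P_-$ errs with probability at least $\frac14e^{-\mathrm{KL}(P_+\|P_-)}$ (Bretagnolle and Huber, 1979). For $\pm1$ variables with means $m$ and $m'$, the KL divergence is at most the $\chi^2$ divergence $(m-m')^2/(1-m'^2)$.

## Proof of Theorem 1: the lower bound for every pool

In this proof, $C$ denotes constants depending only on $\bar\theta$. Let $a_1\ge\dots\ge a_M$ be the given magnitudes. Draw a uniform permutation $\pi$, and give worker $i$ the magnitude $a_{\pi(i)}$ and an independent uniform sign. We call $\pi(i)$ the worker's *rank*, and now write $\theta$ for this random pool.

It suffices to bound the average error. By conditioning on its random seed, we may assume that the procedure is deterministic. We will reveal to it the workers about whom it has gathered substantial evidence. We show that these workers carry signal $O(\mathcal E)$, and that the other votes cannot be oriented well enough to add more.

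### Step 1: the posterior

At any moment, let $\tau_i$ be the number of coded answers of worker $i$, and let $D_i$ be their sum. Averaging over the signs shows that the posterior weight of $\pi$ is proportional to $\prod_iL_i(a_{\pi(i)})$, where
$$
L_i(a)=(1-a^2)^{\tau_i/2}\cosh(D_i\operatorname{artanh}a).
$$
Given $\pi$ and the transcript, the signs are independent. With $a=a_{\pi(i)}$,
$$
\big|\mathbb E[\theta_i\mid\pi,\text{transcript}]\big|
=a\tanh(|D_i|\operatorname{artanh}a)\le\min\{a,\ Ca^2|D_i|\}. \tag{8}
$$

Suppose that $0\le a'\le a\le\bar\theta$, $a|D_i|\le2$ and $a^2\tau_j\le2$. Then
$$
\frac{L_i(a)L_j(a')}{L_i(a')L_j(a)}
\le\cosh(D_i\operatorname{artanh}a)\,(1-a^2)^{-\tau_j/2}\le C. \tag{9}
$$
Under these conditions, moving the larger magnitude from $i$ to $j$ reduces the posterior weight by at most a constant factor.

From now on, $\tau_i$ and $D_i$ refer to the end of the exam unless stated otherwise. Let $D_i^*$ be the maximum of $|D_i|$ during the exam, and set $\rho_i=\min\{D_i^*,1/|\theta_i|\}$, with $1/0=\infty$.

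Given $\theta$, the running value of $D_i-\theta_i\tau_i$ is a martingale whose final second moment is at most $\mathbb E[\tau_i\mid\theta]$. Let $J_i$ be its maximal absolute value. Then
$$
\rho_i\le J_i+\min\{|\theta_i|\tau_i,\ 1/|\theta_i|\}\le J_i+\sqrt{\tau_i}.
$$
Doob's inequality gives $\mathbb EJ_i^2\le4\mathbb E\tau_i$. By the triangle inequality in $L^2$,
$$
\mathbb E\sum_i\rho_i^2\le9B. \tag{10}
$$

### Step 2: consequences of the definition of $\mathcal E$

Put $h=1/(20\sqrt n)$. Call a rank $r$ *strong* if $a_r>h$, and *low* if $r>M/2$. Define
$$
W=\{r:\ \mathcal E/K<a_r^2\le h^2\},\qquad \bar q=\frac1M\sum_{r\in W}a_r^2.
$$
We apply $Q$ and $F$ to sets of ranks in the obvious way.

For a set $R$ of at most $K$ strong ranks, all three terms in (3) are at least $Q(R)/400$. Hence
$$
Q(R)\le400\,\mathcal E. \tag{11}
$$
For nonempty $R\subseteq W$, the third term exceeds $\mathcal E$ and the second is at most the first. Hence $nQ(R)^2/|R|\le\mathcal E$. Taking $R=W$ and $R=\{r\in W:a_r\ge x\}$ gives
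$$
B\bar q^{\,2}\le\mathcal E,\qquad
\sum_{r\in W:\ a_r\ge x}a_r^2\le\frac{\mathcal E}{nx^2}\quad\text{for all }x>0. \tag{12}
$$

### Step 3: reduction to posterior means

Let $\mathcal I$ consist of the transcript and some side information about $\theta$. Suppose that $\mathcal I$ determines numbers $\beta_i$ with the following property: the posterior mean of $\theta_i$ has absolute value at most $\beta_i$, given $\mathcal I$ and any outcomes of at most one further coded answer from each other worker.

Reveal the votes on the new item one at a time. Under either value of $y$, the conditional mean of vote $i$ has absolute value at most $\min\{\beta_i,\bar\theta\}$. The chain rule bounds the KL divergence between the two laws of the votes by $4\sum_{i\in\hat S}\beta_i^2/(1-\bar\theta^2)$. Therefore
$$
\mathbb P(\hat y\ne y\mid\mathcal I)\ge\tfrac14\exp\Big(-C\sum_{i\in\hat S}\beta_i^2\Big). \tag{13}
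$$

If at least $M/8$ ranks are strong, reveal $\theta$ and take $\beta_i=|\theta_i|$. The first $\lceil K/8\rceil$ ranks are strong, so (11) gives $\sum_{i\in\hat S}\beta_i^2\le3200\,\mathcal E$. The theorem follows in this case.

Assume from now on that fewer than $M/8$ ranks are strong. Then no low rank is strong. If $r\in W$ is low, at least $3M/8$ ranks in $W$ have magnitude at least $a_r$. Thus
$$
a_r^2\le3\bar q\qquad\text{for every low }r\in W. \tag{14}
$$

Call worker $i$ *exposed* if its rank is strong or $|\theta_iD_i|\ge1$. The side information lists the exposed workers with their ranks and signs. For these workers, take $\beta_i=|\theta_i|$.

### Step 4: exposed workers carry little signal

We claim that
$$
\mathbb E\sum_{i\in\hat S\text{ exposed}}\theta_i^2\le C\mathcal E. \tag{15}
$$
Three groups are immediate.

- Strong ranks contribute at most $400\,\mathcal E$, by (11).
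- Ranks that are neither strong nor in $W$ contribute at most $K\cdot\mathcal E/K$.
- An exposed worker with a low rank in $W$ has $\rho_i=1/|\theta_i|$. By (14), $\theta_i^2=\theta_i^4\rho_i^2\le9\bar q^{\,2}\rho_i^2$. By (10) and (12), these workers contribute at most $81\,\mathcal E$ in expectation.

It remains to treat ranks $r\in W$ with $r\le M/2$. Fix such a rank and a worker $i$. Consider a transcript stopped at the first moment when $a_r|D_i|\ge1$, without side information. At that moment $a_r|D_i|\le2$, and at most $Bh^2=M/400$ workers have $\tau_j>h^{-2}$.

For every $\pi$ with $\pi(i)=r$, there are thus at least $M/4$ workers $j$ with low rank and $\tau_j\le h^{-2}$. Exchange the ranks of $i$ and $j$. The resulting permutation $\pi'$ gives $i$ a low rank, and by (9) its weight is at least $1/C$ times that of $\pi$. The map $(\pi,j)\mapsto\pi'$ is injective, since $j$ is the worker of rank $r$ in $\pi'$. Summing weights gives
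$$
\mathbb P(\pi(i)=r\mid\text{stopped transcript})
\le\frac CM\,\mathbb P(\pi(i)\text{ is low}\mid\text{stopped transcript}).
$$
If $\pi(i)$ is low and $D_i^*\ge1/a_r$, then $\rho_i\ge1/a_r$. Summing over stopped transcripts therefore yields
$$
\mathbb P(\pi(i)=r,\ D_i^*\ge1/a_r)\le\frac CM\,\mathbb P(\rho_i\ge1/a_r).
$$
The event on the left contains the event that $i$ is exposed with rank $r$. Multiply by $a_r^2$ and sum over $i$ and $r$. By (12) and (10), the result is at most
$$
\frac CM\,\mathbb E\sum_i\ \sum_{r\in W:\ a_r\rho_i\ge1}a_r^2
\ \le\ \frac{C\mathcal E}{nM}\,\mathbb E\sum_i\rho_i^2\ \le\ C\mathcal E.
$$
This proves (15).

### Step 5: the other workers have small posterior means

Call worker $j$ *quiet* if $\tau_j\le h^{-2}$ and $|D_j|<1/h$. Let $\mathcal G$ be the event that at least $3M/4$ workers are quiet. It is determined by the transcript.

A worker who is not quiet has a strong rank, or has $\tau_j>h^{-2}$, or has $\rho_j\ge1/h$. The first two groups have at most $M/8$ and $M/400$ members. By (10), the third has expected size at most $9M/400$. Markov's inequality gives $\mathbb P(\mathcal G)\ge\frac12$.

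Assume $\mathcal G$ and fix an unexposed worker $i$. Condition on $\mathcal I$ and on at most one further answer from each other worker. The terms "exposed" and "quiet" still refer to the exam alone.

The posterior of $\pi$ is now supported on the permutations compatible with the side information. Its weights are proportional to the product of $L_j(a_{\pi(j)})$ over unexposed $j$, where $L_j$ includes the further answer. Given the transcript, exposure does not depend on signs, so (8) remains valid for $i$.

Take a compatible $\pi$ with $\pi(i)=r\in W$ and $r\le M/2$. At least $M/4$ quiet workers $j$ have low rank, and all of them are unexposed. Exchanging the ranks of $i$ and $j$ leaves both unexposed: worker $i$ receives a magnitude no larger than before, and $j$ receives one that is at most $h$. The new permutation is therefore compatible.

Inequality (9) applies, because $a_r|D_i|<1$ and $a_r^2(\tau_j+1)\le2$. The counting argument of Step 4 shows that $\pi(i)=r$ has posterior probability at most $C/M$.

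Together with (14), this bounds the posterior expectation of $\theta_i^2\mathbf 1\{\pi(i)\in W\}$ by $C\bar q$. Every other possible rank of $i$ has magnitude at most $\sqrt{\mathcal E/K}$. By (8), the choice
$$
\beta_i=\sqrt{\mathcal E/K}+C\bar q\,|D_i|
$$
has the property required in Step 3 on the event $\mathcal G$.

Unexposed workers satisfy $|D_i|\le\rho_i$. Hence (10), (12) and (15) give $\mathbb E\sum_{i\in\hat S}\beta_i^2\le C\mathcal E$. Finally, (13) and Jensen's inequality give
$$
\mathbb P(\hat y\ne y)\ge\frac{\mathbb P(\mathcal G)}4\exp\Big(-C\,\mathbb E\Big[\sum_{i\in\hat S}\beta_i^2\ \Big|\ \mathcal G\Big]\Big)\ge\frac18e^{-C\mathcal E}.\qquad\blacksquare
$$

## Proof of Lemma 2: halving retains the signal

Every executed round has $u_r=\lceil2^{-r}|U|\rceil\le2^{1-r}|U|$. Since $\sum_{r\ge0}(r+1)^42^{-r}=300$, the cost is at most $600|U|t$.

Write $\eta^r=X^r-\theta$. For $r\le s$, let $T_{r,s}$ be the $u_s$ members of $U_r$ with the largest $|\theta_i|$, breaking ties by index. This set is determined before round $r$. Apply (6) conditionally on the past, with $\lambda=z+r+u_s$. Since $4(2u_s+z+r)\le8(r+1)(u_s+z)$, we get
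$$
\|\eta^r\|_{T_{r,s}}\le\sqrt8\,(r+1)^{-3/2}\Delta_s. \tag{16}
$$
The sizes $u_s$ are distinct. Hence (16) holds for all pairs $r\le s$, except with probability at most $e^{-z}\sum_{r\ge0}e^{-r}\sum_{k\ge1}e^{-k}<e^{-z}$. Taking $r=s$ proves the first inequality in (4).

For the second, fix $r<s$, and write $k=u_s$ and $T=T_{r,s}$. Suppose round $r$ eliminates $d\ge1$ members of $T$. The set $U_{r+1}\setminus T$ has $u_{r+1}-k+d\ge d$ members. Let $T'$ be the $d$ of them with the smallest $|\eta^r_i|$. Then
$$
\|\eta^r\|_{T'}^2\le\frac d{u_{r+1}-k+d}\|\eta^r\|_{U_r}^2
\le\frac k{u_{r+1}}\cdot\frac{8(u_r+z)}{t(r+1)^3}
\le\frac{16\Delta_s^2}{(r+1)^3},
$$
where we used $d\le k\le u_{r+1}$ and $u_r\le2u_{r+1}$.

Pair each eliminated $i\in T$ with a distinct $i'\in T'$. Since $|X^r_{i'}|\ge|X^r_i|$,
$$
\min\{|\theta_i|,x\}\le\min\{|\theta_{i'}|,x\}+|\eta_i^r|+|\eta_{i'}^r|.
$$
Replace each $i$ by its partner and apply the triangle inequality. This gives
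$$
\|\theta\|_{T_{r+1,s},x}\ge\|\theta\|_{T_{r,s},x}-(\sqrt8+4)(r+1)^{-3/2}\Delta_s.
$$
The same inequality is trivial when $d=0$. Sum over $r<s$, and use $T_{s,s}=U_s$ and $(\sqrt8+4)\zeta(3/2)<18$. $\blacksquare$

## Proof of Theorem 3: performance guarantee of Algorithm 1

By Lemma 2, the full run and the main run each cost at most $1200Ab$. The pilot at scale $x$ costs at most $1200Abx$. The total is at most $4800Ab\le B$. Every candidate has at most $K$ workers.

Let $\mathcal E'$ be (3) with $\nu$ in place of $n$, so that $\mathcal E'\ge2^{-29}\mathcal E$. Put $z=10^{-9}\mathcal E'$. We prove that $\operatorname{err}(\theta)\le10e^{-z}$, and may assume $z\ge1$. Write $H(x)=\{i:|\theta_i|\ge x\}$.

We use twice the following fact: if $1\le m\le|U|$, then some round of Halve$(U,t)$ has $m/2\le u_s\le m$.

### Step 1: two kinds of pools

At least one of the following statements holds.

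- **(A)** There is a set $T$ with $|T|\le K$, $Q(T)\ge\mathcal E'/4$, and $\theta_i^2\ge1/\nu$ for all $i\in T$.
- **(B)** There is $x\in\{1,\frac12,\frac14,\dots\}$ with $\nu x^2\le1$, $\ \nu x^4|H(x)|\ge\mathcal E'/200$ and $Kx^2\ge\mathcal E'/8$.

To see this, let $S$ attain $\mathcal E'$, and write $Q=Q(S)$ and $q=Q/|S|$. Suppose the members of $S$ with $\theta_i^2\ge1/\nu$ contribute at least $Q/4$. The best $K$ of them, or all of them if there are fewer, contribute at least $\frac Q4\min\{1,K/|S|\}\ge\mathcal E'/4$. This is (A).

Otherwise, the members with $q/2\le\theta_i^2<1/\nu$ contribute at least $Q/4$, since those with $\theta_i^2<q/2$ contribute at most $Q/2$. Group them into dyadic classes $x\le|\theta_i|<2x$. Each nonempty class has $q/8<x^2<1/\nu$, so $\sum_xx^{-2}\le32/(3q)$ over these classes. Hence
$$
\frac Q4\le\sum_x4x^2|H(x)|\le\frac{128}{3q}\max_xx^4|H(x)|.
$$
Since $\nu Qq\ge\mathcal E'$ and $Kq\ge\mathcal E'$, the maximizing $x$ satisfies (B).

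### Step 2: a good event

We require the following conclusions, each applied conditionally on the earlier runs and samples.

- Lemma 2 holds with parameter $z$ in the full and main runs, and with parameter $z/x$ in the pilot at scale $x$.
- In the pilot sample at scale $x$, the lower bound of (7) holds for $H(x)$ and the upper bound holds for $H(x/2)$, both with $\lambda=z/x$.
- In the main sample, the lower bound of (7) holds for $H(\hat x/2)$, with $\lambda=z$.

The total failure probability is at most $3e^{-z}+3\sum_{j\ge0}e^{-2^jz}\le9e^{-z}$. We work on the complementary event.

### Step 3: one run contains enough useful workers

We claim that the full run or the main run, with parameters $(U,t)$, contains a set $T\subseteq U$ such that
$$
|T|\le K,\qquad Q(T)\ge10^{-5}\mathcal E',\qquad|\theta_i|\ge48/\sqrt t\ \text{ for all }i\in T. \tag{17}
$$
In case (A) we have $\nu\ge1$, so the full run takes place, and it has this property. Assume (B).

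*The pilot at the scale $x$ of (B) succeeds.* This pilot is run, since $bx^3\ge\nu x^4|H(x)|\ge1$. Its sample contains at least
$$
\tfrac12\nu x^3|H(x)|-z/x\ge\mathcal E'/(500x)
$$
members of $H(x)$. Take a round with $\mathcal E'/(1000x)\le u_s\le\mathcal E'/(500x)$. Then $z/x\le u_s$, so
$$
\Delta_s\le x\sqrt{2u_s/A}\le x\sqrt{u_s}/181.
$$
By (4), $\|X^s\|_{U_s,x}\ge x\sqrt{u_s}-21\Delta_s\ge\frac78x\sqrt{u_s}$. The round passes, and so $V_{\hat x}\ge V_x\ge\mathcal E'/1000$.

*The winning pilot is not misleading.* Put $k=k_{\hat x}\ge\mathcal E'/(1000\hat x)$, and consider the passing round of size $k$ at scale $\hat x$. Again $\Delta_s\le\hat x\sqrt k/181$, so
$$
\|\theta\|_{U_s,\hat x}\ge\tfrac78\hat x\sqrt k-3\Delta_s\ge\tfrac{13}{16}\hat x\sqrt k.
$$
If fewer than $k/2$ members of $U_s$ lay in $H(\hat x/2)$, the square of the left side would be at most $\frac58\hat x^2k$. This is impossible, since $(13/16)^2>5/8$. The upper bound of (7) now gives
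$$
k/2\le4\nu\hat x^3|H(\hat x/2)|+z/\hat x,
$$
and therefore $\nu\hat x^4|H(\hat x/2)|\ge10^{-4}\mathcal E'$.

*The main sample inherits these workers.* It contains at least
$$
\tfrac12\nu\hat x^2|H(\hat x/2)|-z\ge4\cdot10^{-5}\mathcal E'/\hat x^2
$$
members of $H(\hat x/2)$. Also $K\ge V_{\hat x}/\hat x^2\ge10^{-3}\mathcal E'/\hat x^2$. Let $T$ consist of $K$ of these members, or all of them if there are fewer. Each has $|\theta_i|\ge\hat x/2=128/\sqrt t$, so (17) holds.

### Step 4: the selected candidate has a large margin

In the run satisfying (17), take a round with $|T|/2\le u_s\le|T|$. It is a candidate. Let $g$ be the Euclidean norm of $\theta$ on the $u_s$ members of $T$ with the largest magnitudes. Then $g\ge\sqrt{Q(T)/2}$ and $g\ge48\sqrt{u_s/t}$.

Apply (4) with $x=1$, and use $\Delta_s\le\sqrt{u_s/t}+\sqrt z$. The score of this candidate is at least
$$
g-24\sqrt{u_s/t}-21\sqrt z\ \ge\ \sqrt{Q(T)/8}-21\sqrt z\ \ge\ 14\sqrt z,
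$$
because $Q(T)\ge10^4z$.

By (4) and (5), the margin of every candidate is at least its score minus $3\sqrt z$. The selected candidate thus has margin at least $11\sqrt z$, and its conditional error is at most $e^{-z}$. Adding the failure probability from Step 2 completes the proof. $\blacksquare$

## Proof of Theorem 5: fixed-length exams

**(a)** Write $f=F_K$, so that $f\le\sqrt K\le n$. By the choice of $C$, we may assume $f\ge1600$. Put $z=f^2/800$.

Apply (6) to every nonempty $S$ with $\lambda=|S|\ln(eM)+z$. By a union bound, with probability at least $1-e^{-z}$, every $S$ with $|S|\le K$ satisfies
$$
\frac{\|X-\theta\|_S^2}{\sqrt{|S|}}\le\frac{8\sqrt K\ln(eM)+4z}n\le8+\frac f{200}\le\frac f{100}. \tag{18}
$$
On this event, a set $S^*$ attaining $F_K$ has $\|X\|_{S^*}\ge0.9\|\theta\|_{S^*}$. Since $\hat S$ maximizes (1) and $\sqrt K/n\le1$,
$$
\frac{\|X\|_{\hat S}^2}{\sqrt{|\hat S|}}\ge0.81f-1\ge0.64f.
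$$
Comparison with (18) gives $\|X-\theta\|_{\hat S}\le\|X\|_{\hat S}/8$. Since $\|X\|_{\hat S}\le\sqrt{|\hat S|}$, we also have $\|X\|_{\hat S}\ge0.64f$. By (5), the margin is at least $0.56f$. Hence $\operatorname{err}(\theta)\le2e^{-f^2/800}$.

**(b)** Put $\epsilon=2K/M$ and $a^2=f/\sqrt K$. Both tend to zero, and we take $M$ large enough that both are at most $\frac12$. Draw the $\theta_i$ independently, equal to $a$ or $-a$ with probability $\epsilon/2$ each, and equal to 0 otherwise. With probability $1-o(1)$, at least $K$ of them are nonzero, and then $F_K\ge f$.

Given the transcript, the workers remain independent. Let $m_i$ be the posterior mean of $\theta_i$. Let $L_i=L_i(a)$ be the likelihood ratio defined in the proof of Theorem 1, and let $\mathbb E_0$ denote expectation under fair coded answers. The answers of worker $i$ have density $1-\epsilon+\epsilon L_i$ with respect to fair answers, and
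$$
|m_i|\le\frac{a\epsilon L_i}{1-\epsilon+\epsilon L_i}.
$$
For an integer $p\ge1$, convexity gives
$$
\mathbb E_0L_i^{2p}\le\Big(\frac{(1+a)^{2p}+(1-a)^{2p}}2\Big)^n\le\cosh(2pa)^n\le e^{2p^2na^2}.
$$
Hence $\mathbb Em_i^{2p}\le(2a\epsilon)^{2p}e^{2p^2na^2}$. For every hiring rule,
$$
\mathbb E\sum_{i\in\hat S}m_i^2\le K\,\mathbb E\max_im_i^2
\le K\big(M\,\mathbb Em_1^{2p}\big)^{1/p}
\le16f\,K^{5/2}M^{-2+1/p}e^{2pna^2}.
$$

Fix $p$ so that $5\gamma/2-2+1/p<0$. Since $na^2=o(\ln M)$, the right side tends to zero.

Given the transcript, the KL divergence between the laws of the hired workers' votes under $y=+1$ and $y=-1$ is at most $8\sum_{i\in\hat S}m_i^2$. By Pinsker's and Jensen's inequalities, the average error is at least $\frac12-o(1)$. Pools with $F_K<f$ have total probability $o(1)$, so some pool with $F_K\ge f$ has error at least $\frac12-o(1)$. $\blacksquare$
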